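# The Phase-Space Resolution Limit of Dynamic Spike Super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of linearly moving point sources from $2K+1$ frames with cut-off frequency $f_c$, by total variation minimization in phase space. The known guarantee requires that three frames be solvable on their own and that there be no ghost particles. We replace both hypotheses by a single one: every pair of particles is at distance at least $\Delta$ in some frame, which may depend on the pair. With $f=\min(K,f_c)$, recovery is exact and stable for all complex weights if $\Delta\gtrsim 1/f$ in dimension one, and if $\Delta\gtrsim(\log^2 f/f)^{1/d}$ in dimension $d\ge2$. When $K$ and $f_c$ are comparable, this is optimal up to a constant on the line and up to logarithms in the plane. In particular, the planar resolution limit is $f_c^{-1/2}$ rather than $f_c^{-1}$.

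## 1. Introduction

An imaging system with cut-off frequency $f_c$ blurs details smaller than about $1/f_c$. If the object consists of finitely many point sources, the lost information can nevertheless be restored. Candès and Fernandez-Granda [5] proved that total variation (TV) minimization recovers the sources exactly whenever their mutual distances are at least $C/f_c$. This hypothesis involves only pairs of sources, and its order cannot be improved.

In applications such as ultrasound localization microscopy the sources move. Alberti, Ammari, Romero and Wintz [1] proposed to recover positions and velocities together, by minimizing the TV norm of a measure on phase space. Their main theorem gives exact recovery if there is a set of at least three frames such that:

1. each of these frames admits a static dual certificate for every sign pattern;
2. there is no *ghost particle*, that is, no straight trajectory meeting a different particle in each of these frames.

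Hypothesis (1) restricts the theorem to cases where static reconstruction already works. The simulations of [1] succeed well outside this range, and its authors ask for an analysis that treats the dynamical problem directly.

The related guarantees of Dossal, Duval and Poon [6] for radial Fourier sampling also rest on individually solvable projections. Holler, Schlüter and Wirth [9] obtain exact recovery and error estimates for a dimension-reduced model, again assuming reconstructible frames. Liu and Ammari [12] do work with separation in phase space. Their recovery results concern nonconvex, sparsity-constrained reconstruction of one cluster of $N$ particles from order $N^2$ frames. In discrete tomography, which corresponds to unblurred frames, Alpers [2] has shown that order $\sqrt N$ directions determine an $N$-point lattice set among lattice sets.

Here we prove a dynamical counterpart of the theorem of [5] for the convex program of [1]. Hypotheses (1) and (2) are both dropped. We only require each pair of particles to be at distance at least $\Delta$ in one frame. Collisions may occur in every frame, ghost particles may exist, and nothing is random. For $K$ comparable to $f_c$, we show that the critical separation $\Delta_*$ satisfies

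$$
\frac{c}{f_c}\le\Delta_*\le\frac{C}{f_c}\quad(d=1),\qquad\qquad
\frac{c}{\sqrt{f_c}\,\log^4 f_c}\le\Delta_*\le\frac{C\log f_c}{\sqrt{f_c}}\quad(d=2).
$$

The certificate of [1] averages over frames common to all particles. In ours, each particle uses its own frames. For $d\ge2$ we select them by means of an incidence estimate, a variant with only logarithmic loss of the estimate of Guth, Solomon and Wang [8] for well-spaced tubes.

Section 2 fixes the model. Section 3 constructs the certificates and proves exact recovery, and Section 4 treats noise. Section 5 contains the lower bounds, and Section 6 lists what remains open.

## 2. Setting the stage

### 2.1 The space-velocity model

We use the model of [1], with time rescaled so that the frames are $\mathcal K=\{k/K: k=-K,\dots,K\}$. If $\tau$ is the time step, a particle with position $x$ and velocity $v$ is the point $z=(x,u)\in\mathbb R^{2d}$, where $u=K\tau v$. Its location at time $t$ is $\pi_tz=x+tu$. For $0<R\le1/2$ set

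$$\Omega_R=\{(x,u):\ x\pm u\in[0,1]^d,\ |u|_\infty\le R\}.$$

The domain of [1] is $\Omega_{1/2}$. A smaller $R$ encodes a known bound on the speed.

Write $e(\theta)=e^{2\pi i\theta}$ and $\hat h(\xi)=\int h(y)e(-\xi\cdot y)\,dy$. The measurements of a complex measure $\lambda$ on $\Omega_R$ are

$$(\mathcal G\lambda)_{l,t}=\int e(-l\cdot\pi_tz)\,d\lambda(z)=\hat\lambda(l,tl),\qquad l\in\mathbb Z^d,\ |l|_\infty\le f_c,\ t\in\mathcal K.$$

The unknown is $\omega=\sum_{i=1}^Nw_i\delta_{z_i}$, with $T=\{z_i\}\subset\Omega_R$ and $w_i\in\mathbb C$. The dynamical recovery problem is

$$\min_{\lambda\in\mathcal M(\Omega_R)}\|\lambda\|_{TV}\quad\text{subject to}\quad\mathcal G\lambda=\mathcal G\omega.\tag{2.1}$$

### 2.2 Separation in phase space

We measure distances by $\|z\|=\max_{|t|\le1}|\pi_tz|$, where $|\cdot|$ is the Euclidean norm. The maximum is attained at $t=\pm1$, and $|z|\le\|z\|\le\sqrt2|z|$.

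**Definition 1.** A configuration $T$ is *$\Delta$-separated* if $\|z_i-z_j\|\ge\Delta$ for $i\ne j$, and $\pi_tz_i\in[\Delta,1-\Delta]^d$ for all $i$ and $|t|\le1$.

The margin at the boundary accounts for the periodicity of the measurements. Put $z_{i,n}=z_i+(n,0)$ for $n\in\mathbb Z^d$. These points are at mutual distance at least $\Delta$, and

$$|\pi_t(z-z_{i,n})|\ge\Delta\qquad(z\in\Omega_R,\ n\ne0,\ |t|\le1).\tag{2.2}$$

Throughout, $c$ and $C$ are positive constants depending only on $d$, and

$$f=\min\Bigl(f_c,\frac K{2R}\Bigr),\qquad\Lambda=\log\frac2\Delta.$$

Thus $f=\min(K,f_c)$ in the setting of [1]. In general, $f=f_c$ when no coordinate can move by more than $1/(2f_c)$ per frame.

We record that, for $z\ne0$ and $\gamma>0$,

$$\#\{t\in\mathcal K:|\pi_tz|\le\gamma\|z\|\}\le1+8\gamma K.\tag{2.3}$$

This is trivial for $\gamma\ge1/4$. Otherwise, if the set is nonempty, then $\|z\|\le\gamma\|z\|+2|u|$. Hence $|u|\ge\|z\|/4$, and the set lies in an interval of length $8\gamma$.

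## 3. Exact recovery in absence of noise

### 3.1 Dual certificates

As in [1], a function has *dynamical form* if

$$q(z)=\sum_{t\in\mathcal K}\ \sum_{|l|_\infty\le f_c}c_{l,t}\,e(l\cdot\pi_tz).$$

In that case $\int\bar q\,d\lambda=\sum\bar c_{l,t}(\mathcal G\lambda)_{l,t}$.

Fix a function $\phi$ on $\mathbb R^d$ such that $\hat\phi$ is an even probability density of Gevrey class 2, supported in $\{1/4\le|\xi|\le1/2\}$. For a suitable $c_0>0$ and $m(y)=e^{-c_0\sqrt{|y|}}$, we have

$$\phi(0)=1,\qquad|\phi(y)|\le1-c\min(1,|y|^2),\qquad|\partial^\beta\phi|\le Cm^2\quad(|\beta|\le3).\tag{3.1}$$

Write $D=f^{-1}\nabla_z$ and $W(z)=\min\bigl(1,f^2\min_i\|z-z_i\|^2\bigr)$.

**Definition 2.** Let $T$ be $\Delta$-separated. A *frame assignment* is a family of probability vectors $p_1,\dots,p_N$ on $\mathcal K$ with $p_i(t)\le1/K$. Its *peak functions* and its *leakage* are

$$P_i(z)=\sum_{t\in\mathcal K}p_i(t)\phi(f\pi_tz),\qquad
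\varepsilon=\sup_{z\in\Omega_R}\ \sum_{(i,n):\,\|z-z_{i,n}\|\ge\Delta/2}\ \max_{|\beta|\le3}|D^\beta P_i(z-z_{i,n})|.$$

Small leakage yields certificates through the interpolation scheme of [5].

**Proposition 3.** *There are $K_0$ and $\varepsilon_0>0$, depending only on $d$, with the following property. Suppose that $K\ge K_0$ and that $T$ has a frame assignment with $\varepsilon\le\varepsilon_0$. For every $\eta\in\mathbb C^N$ with $|\eta_i|=1$ there is a function of dynamical form*

$$q(z)=\sum_{i,n}(a_iP_i+b_i\cdot DP_i)(z-z_{i,n}),\qquad|a_i|+|b_i|\le C,\tag{3.2}$$

*such that, on $\Omega_R$,*

$$|q|\le1-cW,\qquad|q(z)-\eta_i|\le CW(z)\quad\text{if }\|z-z_i\|<\Delta/2.\tag{3.3}$$

*Proof.* By Poisson summation,

$$\sum_n\phi(f(y-n))=f^{-d}\sum_l\hat\phi(l/f)e(l\cdot y).$$

Since $f\le f_c$, every function (3.2) has dynamical form.

Take $K_0=4$. By (2.3), the frames with $|\pi_tz|\ge\|z\|/32$ have $p_i$-mass at least $1/2$. Hence (3.1) gives

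$$|P_i(z)|\le1-c\min(1,f^2\|z\|^2).\tag{3.4}$$

Also $P_i(0)=1$. It follows that $DP_i(0)=0$ and that $H_i=D^2P_i(0)$ satisfies $\|H_i^{-1}\|\le C$. Moreover, $|D^\beta P_i|\le C$ for $|\beta|\le3$.

Impose $q(z_i)=\eta_i$ and $Dq(z_i)=0$ for all $i$. The matrix of this system is the block diagonal map $(a_i,b_i)\mapsto(a_i,H_ib_i)$, plus a map of $\ell^\infty$ operator norm at most $C\varepsilon$. For small $\varepsilon_0$, a Neumann series gives a solution with $|a_i-\eta_i|+|b_i|\le C\varepsilon$.

Consider the convex set $U_i=\{z\in\Omega_R:\|z-z_i\|<\Delta/2\}$. There, every term of (3.2) except the one indexed by $(i,0)$ is controlled by the leakage. So $q-\eta_iP_i(\cdot-z_i)$ and its $D$-derivatives up to order two are bounded by $C\varepsilon$. This function vanishes at $z_i$ together with its gradient, and therefore

$$|q(z)-\eta_iP_i(z-z_i)|\le C\varepsilon W(z),\qquad z\in U_i.$$

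With (3.4) and $|P_i(z-z_i)-1|\le CW(z)$, this proves (3.3) on $U_i$ for small $\varepsilon_0$. Outside $\bigcup_iU_i$ we have $|q|\le C\varepsilon\le1/2$. ∎

### 3.2 Choice of the frames

On the line all particles can use the same frames, because the contributions of a crossing cancel. This is the familiar mechanism of filtered backprojection with enough angles [13].

**Lemma 4.** *Let $d=1$ and $\chi\in C_c^\infty(-1,1)$. Let $\varphi$ be a Schwartz function with spectrum in $\{1/4\le|\xi|\le1/2\}$. For $z=(x,u)$ with $|u|\le2R$,*

$$\Bigl|\frac1K\sum_{t\in\mathcal K}\chi(t)\varphi(f\pi_tz)\Bigr|\le C_{\chi,\varphi}(1+f\|z\|)^{-3}.$$

*Proof.* If $|x|\ge2|u|$, then $|\pi_tz|\ge\|z\|/3$ for all $t$, and the decay of $\varphi$ suffices. Otherwise $|u|\ge\|z\|/3$. By Poisson summation the expression inside the modulus equals

$$\int\hat\varphi(\xi)e(f\xi x)\sum_{j\in\mathbb Z}\hat\chi(jK-f\xi u)\,d\xi.$$

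On the support of $\hat\varphi$ we have $f|u|/4\le|f\xi u|\le K/2$. The sum over $j$ is therefore $O((1+f|u|)^{-3})$. ∎

For $d\ge2$ this cancellation is not available for all directions of crossing, so we count encounters instead. For the rest of this subsection assume

$$d\ge2,\qquad\Delta\le R,\qquad s=\frac{\Delta^d}{8R^{d-1}}.$$

In particular $s\le\Delta/8$.

**Proposition 5.** *Every $\Delta$-separated configuration $T\subset\Omega_R$ satisfies*

$$\sum_{i,j}\bigl|\{t\in[-1,1]:|\pi_t(z_i-z_j)|\le4s\}\bigr|\le C\Lambda\,|T|.$$

The proof alternates a Fourier step with a thickening of the trajectories, a strategy taken from [8]. The Fourier step is a form of velocity averaging [7]. With Gaussian weights, both steps become the same pointwise inequality, and their multiplicative losses have a bounded product.

*Proof.* Let $g(y)=e^{-\pi|y|^2}$, in any dimension. For $a,b>0$ define

$$G_{a,b}(x,u)=g(u/a)\int_{\mathbb R}g(t)\,g\bigl((x+tu)/b\bigr)\,dt,\qquad E(a,b)=\sum_{i,j}G_{a,b}(z_i-z_j).$$

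Completing the square in $t$ gives

$$G_{a,b}(x,u)=g(u/a)\,\frac b{\sqrt{b^2+|u|^2}}\,\exp\Bigl(-\pi\min_{t\in\mathbb R}\bigl(t^2+|x+tu|^2/b^2\bigr)\Bigr).\tag{3.5}$$

Since $|x|\le|x+tu|+(t^2+|u|^2)/2$, we have

$$|u|^2+t^2+|x+tu|^2\ge|x|+|u|-1.$$

Hence $G_{\Delta,\Delta}(z)=G_{1,1}(z/\Delta)\le Ce^{-\pi|z|/\Delta}$, and separation gives

$$E(\Delta,\Delta)\le C|T|.\tag{3.6}$$

We claim that, for $b\le b'\le h$,

$$G_{a,b}\le\frac b{b'}\Bigl(1+\frac{b'^2}{h^2}\Bigr)G_{a,b'}+e^\pi G_{h,h}.\tag{3.7}$$

If $|u|\ge h$, the first term suffices by (3.5), because the exponential factor is nondecreasing in $b$. If $|u|\le h$, the second term suffices, because $g(u/a)\le e^\pi g(u/h)$ and $g(y/b)\le g(y/h)$.

Summing (3.7) over pairs, with $h=\Delta$, we obtain

$$E(a,b)\le\frac b{b'}\Bigl(1+\frac{b'^2}{\Delta^2}\Bigr)E(a,b')+C|T|\qquad(b\le b'\le\Delta).\tag{3.8}$$

Next, the substitution $y=x+tu$ shows that

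$$\widehat{G_{a,b}}(\xi,\xi')=(ab)^d\,g(b\xi)\int g(t)\,g\bigl(a(\xi'-t\xi)\bigr)\,dt=(ab)^d\,G_{1/b,\,1/a}(\xi',\xi).$$

Furthermore, $E(a,b)=\int\widehat{G_{a,b}}\,|\hat\mu|^2$ with $\mu=\sum_i\delta_{z_i}$. Apply (3.7) with $(a,b,b',h)$ replaced by $(1/b,1/a,1/a',1/\Delta)$, and integrate against $(ab)^d|\hat\mu|^2$. Using (3.6), we get, for $\Delta\le a'\le a$,

$$E(a,b)\le\Bigl(\frac a{a'}\Bigr)^{d-1}\Bigl(1+\frac{\Delta^2}{a'^2}\Bigr)E(a',b)+C\Bigl(\frac{ab}{\Delta^2}\Bigr)^d|T|.\tag{3.9}$$

Set $a_j=2^j\Delta$ and $b_j=2^{-(d-1)j}\Delta$. Then $a_jb_j\le\Delta^2$, since $d\ge2$. By (3.9) and then (3.8),

$$
\begin{aligned}
E(a_{j+1},b_{j+1})&\le2^{d-1}(1+4^{-j})\,E(a_j,b_{j+1})+C|T|\\
&\le(1+4^{-j})^2\,E(a_j,b_j)+C|T|.
\end{aligned}
$$

The product $\prod_j(1+4^{-j})^2$ converges, so $E(a_j,b_j)\le C(j+1)|T|$.

Choose $J$ with $R\le a_J<2R$. Then $J\le C\Lambda$ and $b_J\ge cs$. Whenever $|u|_\infty\le2R$, $|t|\le1$ and $|x+tu|\le4s$, we have $g(u/a_J)\,g(t)\,g((x+tu)/b_J)\ge c$. The proposition follows. ∎

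Proposition 5 is an average over pairs of true particles. The next lemma turns it into a uniform bound over all trajectories, ghosts included.

**Lemma 6.** *Let $T\subset\Omega_R$ be $\Delta$-separated, and suppose that $fs\ge\sqrt d$. There are sets $\mathcal K_i\subset\mathcal K$ with $|\mathcal K_i|>K$ such that, for all $z\in\Omega_R$ and $1/f\le\rho\le s$,*

$$\sum_{i:\,\|z-z_i\|\ge\Delta/2}\#\{t\in\mathcal K_i:|\pi_t(z-z_i)|\le\rho\}\le CK\Lambda^2\,\frac\rho s.\tag{3.10}$$

*Proof.* We use twice that a finite family of intervals has a subfamily with the same union which covers each point at most twice.

*Selection.* Let $T'\subset T$ be nonempty. For $z_i\in T'$ put

$$n_i(t)=\#\{z_j\in T':|\pi_t(z_i-z_j)|\le4s\}.$$

By Proposition 5 applied to $T'$, at least half of its particles satisfy $\int_{-1}^1n_i\le A$, where $A=C\Lambda$. Call these particles *selected*.

For a selected $z_i$, call a frame *crowded* if it lies in an interval $I\subset[-1,1]$ with $|I|\ge1/K$ and $\int_In_i>4A|I|$. Cover the crowded frames by such intervals with overlap at most two. Their total length is at most $1/2$, and each contains at most $2K|I|$ frames. So at most $K$ frames are crowded. Let $\mathcal K_i$ consist of the others.

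*Counting.* Fix $z$ and $\rho$. Let $\mathcal I$ be the set of selected indices that contribute to (3.10). For $i\in\mathcal I$, let $v_i=|u-u_i|$ and

$$I_i=\{t\in[-1,1]:|\pi_t(z-z_i)|\le2s\},$$

which is an interval. Choose $t_i\in\mathcal K_i$ with $|\pi_{t_i}(z-z_i)|\le\rho$. Then $\Delta/2\le\|z-z_i\|\le s+2v_i$, and so

$$s\le v_i\le2R\sqrt d\le\sqrt d\,K/f.$$

The interval $I_i$ contains all points of $[-1,1]$ within $s/v_i$ of $t_i$. Thus $|I_i|\ge s/v_i\ge1/K$. Since $t_i$ is not crowded, $\int_{I_i}n_i\le4A|I_i|$. The contribution of $i$ to (3.10) is at most

$$1+\frac{2K\rho}{v_i}\le\frac{CK\rho}{v_i}\le CK\frac\rho s\,|I_i|.$$

On $I_i$, the triangle inequality gives $\sum_{j\in\mathcal I}\mathbf 1_{I_j}\le n_i$. Let $\mathcal J\subset\mathcal I$ index a subfamily with the same union and overlap at most two. Then

$$\sum_{j\in\mathcal I}|I_j|\le\sum_{i\in\mathcal J}\int_{I_i}n_i\le4A\sum_{i\in\mathcal J}|I_i|\le16A.$$

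The selected particles therefore contribute at most $CK\Lambda\rho/s$, for every $z$ and $\rho$.

*Iteration.* Start with $T'=T$, remove the selected particles, and repeat. Since $N\le C\Delta^{-2d}$, every particle is selected within $C\Lambda$ rounds. Summing over the rounds gives (3.10). ∎

### 3.3 Main result

**Theorem 7.** *For every $d\ge1$ there is a constant $C_d$ with the following property. Let $0<\Delta\le R\le1/2$, and let $T\subset\Omega_R$ be $\Delta$-separated. Assume that*

$$f\Delta\ge C_1\quad\text{if }d=1,\qquad\qquad f\Delta^d\ge C_d\,R^{d-1}\log^2(2/\Delta)\quad\text{if }d\ge2.\tag{3.11}$$

*Then, for all complex weights, $\omega=\sum_iw_i\delta_{z_i}$ is the unique solution of (2.1).*

*Proof.* We verify the hypotheses of Proposition 3. First, $K\ge2Rf\ge2f\Delta\ge2C_d$, so $K\ge K_0$ if $C_d$ is large.

*The case $d=1$.* Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Take $p_i=\chi/\sum_{t\in\mathcal K}\chi(t)$; the denominator is at least $K$. Lemma 4, applied to $t^j\chi$ and the derivatives of $\phi$, gives

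$$|D^\beta P_i(z-z_{i,n})|\le C(1+f\|z-z_{i,n}\|)^{-3},\qquad|\beta|\le3.$$

The points $z_{i,n}\in\mathbb R^2$ are at mutual distance at least $\Delta$. Hence $\varepsilon\le C(f\Delta)^{-3}$, which is at most $\varepsilon_0$ for large $C_1$.

*The case $d\ge2$.* Here $fs\ge C_d\Lambda^2/8$. Let $p_i$ be uniform on the set $\mathcal K_i$ of Lemma 6. We claim that, for $z\in\Omega_R$,

$$\sum_{(i,n):\,\|z-z_{i,n}\|\ge\Delta/2}\ \sum_tp_i(t)\,m\bigl(f\pi_t(z-z_{i,n})\bigr)\le\frac{C\Lambda^2}{fs}.\tag{3.12}$$

The terms with $|\pi_t(z-z_{i,n})|>s$ sum to at most

$$CNe^{-c_0\sqrt{fs}/2}\le Ce^{2d\Lambda-c_0\sqrt{fs}/2}\le\frac C{fs},$$

provided that $C_d$ is large. The remaining terms have $n=0$, by (2.2). Split them dyadically and apply (3.10) with $\rho=\min(2^j/f,s)$. Their sum is at most

$$C\sum_{j\ge0}e^{-c2^{j/2}}\,\frac{2^j\Lambda^2}{fs}\le\frac{C\Lambda^2}{fs}.$$

This proves (3.12). By (3.1), $\varepsilon\le C/C_d$, which is at most $\varepsilon_0$ for large $C_d$.

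*Uniqueness.* Suppose that $\mathcal G\lambda=\mathcal G\omega$ and $\|\lambda\|_{TV}\le\|\omega\|_{TV}$. Take the certificate with $\eta_i=\operatorname{sgn}w_i$, where $\operatorname{sgn}0=1$. Then

$$\|\omega\|_{TV}=\int\bar q\,d\omega=\int\bar q\,d\lambda\le\|\lambda\|_{TV}-c\int W\,d|\lambda|,$$

so $\lambda$ is supported on $T$. The certificate with $\eta_i=\operatorname{sgn}(\lambda(\{z_i\})-w_i)$ now gives $\sum_i|\lambda(\{z_i\})-w_i|=0$. ∎

### 3.4 Comments on the hypothesis of Theorem 7

**Remark 8.** The theorem covers configurations for which hypotheses (1) and (2) both fail for every choice of frames. Let $R=1/2$, let $K=f_c$ be large, and take the smallest $\Delta$ allowed by (3.11). Let $z_*$ be the particle at rest at the centre of the cube. For each $t\in\mathcal K$ in turn, choose two particles of the form $z_*+(-tu,u)$ with $1/16\le|u|\le1/8$.

An earlier particle, with parameters $(t',u')$, can be within distance $\Delta$ only if $|t-t'|\le16\Delta$ and $|u-u'|\le\Delta$. The excluded values of $u$ thus have volume at most $C(1+K\Delta)\Delta^d$, which tends to zero. So the configuration can be made $\Delta$-separated. It has a collision in every frame, and $z_*$ is a ghost particle.

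**Remark 9.** Let $d=1$, $C\le K\le f_c$ and $R=K/(2f_c)$. A grid of mesh $C_1/f_c$ gives a recoverable configuration of at least $cKf_c$ particles. This is proportional to the total number of measurements, whereas hypothesis (1) forces $N\le2f_c+1$.

For $d\ge2$, condition (3.11) is essentially a bound on the density. Small groups of particles may still be as close as $C/f$.

**Proposition 10.** *Let $d\ge2$ and $\Delta_0\le\Delta\le R$. Suppose that $T$ is $\Delta_0$-separated and is a union of $M$ configurations, each $\Delta$-separated. If $f\Delta_0\ge CM$ and $f\Delta^d\ge CMR^{d-1}\Lambda^2$, with $C$ sufficiently large, then the conclusion of Theorem 7 holds.*

*Proof.* We may take the $M$ configurations to be disjoint, and assign frames in each one separately. Consider the leakage defined with $\Delta_0$ in place of $\Delta$. By (3.12), the terms at distance at least $\Delta/2$ from $z$ sum to at most $CM\Lambda^2/(fs)$. At most $M$ terms remain, each at distance at least $\Delta_0/2$. By (2.3) and a dyadic decomposition, each is at most $C/K+C/(f\Delta_0)\le C/(f\Delta_0)$. Proposition 3 therefore applies, and uniqueness follows as before. ∎

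## 4. Stable reconstruction with noise

Suppose that the data $y$ satisfy $\|y-\mathcal G\omega\|_2\le\delta$. Let $\tilde\omega$ minimize $\|\lambda\|_{TV}$ over $\mathcal M(\Omega_R)$ subject to $\|\mathcal G\lambda-y\|_2\le\delta$. The passage from certificates to error bounds is standard [3, 4], so the main point is to estimate the coefficients of our certificate.

**Theorem 11.** *Under the hypotheses of Theorem 7, with $B_i=\{z:\|z-z_i\|\le1/f\}$,*

$$\sum_{i=1}^N|\tilde\omega(B_i)-w_i|+\int W\,d|\tilde\omega|\le C\sqrt{\frac N{Kf^d}}\ \delta.$$

*Proof.* The certificate (3.2) equals $\sum_tq_t(\pi_tz)$, where

$$q_t(y)=\sum_{i,n}p_i(t)\,\bigl[a_i\phi+(\pi_tb_i)\cdot\nabla\phi\bigr]\bigl(f(y-\pi_tz_{i,n})\bigr).$$

We claim that

$$\sum_{l,t}|c_{l,t}|^2=\sum_t\|q_t\|_{L^2([0,1]^d)}^2\le\frac{CN}{Kf^d}.\tag{4.1}$$

Expand the square and unfold one of the two periodizations.

For $d\ge2$, the inequality $m(y)m(y'-y)\le m(y')$ gives $m^2*m^2\le Cm$. By (3.1), the left side of (4.1) is then at most

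$$\frac C{Kf^d}\sum_j\sum_{i,n}\sum_tp_i(t)\,m\bigl(f\pi_t(z_j-z_{i,n})\bigr).$$

For each $j$, the term $(i,n)=(j,0)$ contributes $1$, and (3.12) bounds the rest.

For $d=1$, apply Lemma 4 to $\chi^2$, $t\chi^2$, $t^2\chi^2$ and the derivatives of $\phi*\phi$. After summation in $t$, the term indexed by $(j,i,n)$ is at most $C(Kf)^{-1}(1+f\|z_j-z_{i,n}\|)^{-3}$. Summing these terms gives (4.1).

Put $h=\tilde\omega-\omega$ and $\kappa=\delta\sqrt{N/(Kf^d)}$. Since $\|\mathcal Gh\|_2\le2\delta$, each of our certificates satisfies $|\int\bar q\,dh|\le C\kappa$. With $\eta_i=\operatorname{sgn}w_i$,

$$\|\omega\|_{TV}-C\kappa\le\operatorname{Re}\int\bar q\,d\tilde\omega\le\|\omega\|_{TV}-c\int W\,d|\tilde\omega|.$$

As $W$ vanishes on $T$, it follows that $\int W\,d|h|=\int W\,d|\tilde\omega|\le C\kappa$.

Now take $\eta_i=\operatorname{sgn}h(B_i)$. By (3.3), $|q-\sum_i\eta_i\mathbf 1_{B_i}|\le CW$. Therefore

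$$\sum_i|h(B_i)|\le C\kappa+C\int W\,d|h|\le C\kappa.\qquad∎$$

The certificate has at most $CKf^d$ nonzero coefficients. Hence (4.1) and the Cauchy–Schwarz inequality also give

$$\|\omega\|_{TV}\le C\sqrt N\,\|\mathcal G\omega\|_\infty.\tag{4.2}$$

## 5. Configurations that cannot be recovered

Part (a) of the next theorem is the classical static obstruction. The obstruction in the plane has a different source. Every measured frequency $(l,tl)$ lies on the cone

$$Q(\xi,\xi'):=\xi_1\xi_2'-\xi_2\xi_1'=0,$$

where $Q$ is, up to a constant, the symbol of John's ultrahyperbolic operator [11]. We use a shifted lattice that avoids this cone.

**Theorem 12.** *In each of the following cases there is a nonzero real measure $\omega$, supported on a $\Delta$-separated configuration in $\Omega_R$, with the stated property.*

*(a) If $d\ge1$ and $\Delta=1/(4f_c+4)$, then $\mathcal G\omega=0$.*

*(b) If $d\ge2$, $R=1/2$, $F=\max(K,f_c)$ is sufficiently large and $\Delta=F^{-1/2}(\log F)^{-4}$, then $\omega$ is not a minimizer of (2.1).*

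*(c) Let $r$ be sufficiently large. If $d\ge1$ and $\Delta=R/(rK)$, or if $d\ge2$, $r\le Rf_c$ and $\Delta=\sqrt{R/(rf_c)}$, then*

$$\|\mathcal G\omega\|_\infty\le Ce^{-c\sqrt r}\,\|\omega\|_{TV}.$$

*Proof.* It suffices to work in the lowest dimension stated. Any further coordinates are given position $1/2$ and velocity $0$.

For (a), let $M=2f_c+2$. Place particles at rest at $(j+\frac12)/M$ with weights $(-1)^j$, for $0\le j<M$. Their Fourier coefficients vanish for $|l|<M/2$.

For the other parts, fix a smooth probability density $\psi_0$ supported in $[-1/4,1/4]^{2d}$ such that

$$|\hat\psi_0(\theta)|\le C\exp\bigl(-c|\theta|/\log^2(2+|\theta|)\bigr).\tag{5.1}$$

Ingham's construction [10] provides one: in each coordinate, convolve uniform densities on centred intervals of lengths proportional to $1/(j\log^2(j+1))$, $j\ge1$. Put $\psi=R^{-2d}\psi_0(\cdot/R)$.

Given a positive diagonal matrix $A$ and a vector $\epsilon\in\{0,1\}^{2d}$, define

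$$\omega=\det A\sum_{j\in\mathbb Z^{2d}}(-1)^{\epsilon\cdot j}\,\psi(Aj)\,\delta_{z_*+Aj},\qquad\Gamma=A^{-1}(\mathbb Z^{2d}+\epsilon/2),$$

with $z_*$ as in Remark 8. All particles belong to $\Omega_R$ and stay in $[1/4,3/4]^d$. If the entries of $A/R$ are small, then $\|\omega\|_{TV}\ge1/2$, since this norm is a Riemann sum for $\int\psi_0$. Poisson summation gives

$$\hat\omega(\sigma)=e(-\sigma\cdot z_*)\sum_{\zeta\in\Gamma}\hat\psi(\sigma-\zeta).\tag{5.2}$$

Let $S$ be the set of measured frequencies $(l,tl)$.

*Proof of (c).* In both cases below, the entries of $A/R$ are at most $1/r$. By (5.1) and (5.2), it is then enough to show that $\operatorname{dist}(S,\Gamma)\ge cr/R$.

For $d=1$, take $A=\operatorname{diag}(\Delta,K\Delta)$ and $\epsilon=(0,1)$. For $(\xi,\xi')\in\Gamma$ and $t\in\mathcal K$ we have $\xi'-t\xi\in\frac rR(\mathbb Z+\frac12)$, which gives the required distance.

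For $d=2$, take $A=\Delta\,\mathrm{Id}$ and $\epsilon=(1,0,0,1)$. For $\zeta\in\Gamma$ there are integers $j_1,\dots,j_4$ with

$$\Delta^2Q(\zeta)=(j_1+\tfrac12)(j_4+\tfrac12)-j_2j_3\in\tfrac14+\tfrac12\mathbb Z.$$

Hence

$$|Q(\zeta)|\ge\frac1{4\Delta^2}\qquad(\zeta\in\Gamma).\tag{5.3}$$

We also have

$$|Q(\sigma+\theta)-Q(\sigma)|\le|\sigma||\theta|+|\theta|^2/2\qquad(\sigma,\theta\in\mathbb R^4).\tag{5.4}$$

If $\sigma\in S$ and $\sigma+\theta\in\Gamma$, these give $rf_c/(4R)\le2f_c|\theta|+|\theta|^2/2$. Since $r\le Rf_c$, it follows that $|\theta|\ge r/(16R)$.

*Proof of (b).* Keep the last choice of $A$ and $\epsilon$, and put $L=\log F$. We construct a measure of small norm with exactly the same data as $\omega$.

We first show that for each $\zeta\in\Gamma$ there is a polynomial $p_\zeta$ of degree $\nu\le3F$ that vanishes on $S$ and satisfies

$$\Bigl|\frac{p_\zeta(\zeta+\theta)}{p_\zeta(\zeta)}-1\Bigr|\le\Bigl(1+\frac{|\theta|}{\nu\rho_\zeta}\Bigr)^\nu-1,\qquad\rho_\zeta=\frac1{15}\max\Bigl(L^4,\frac{|\zeta|}F\Bigr).\tag{5.5}$$

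If $|\zeta|\le FL^4$, take $p_\zeta=Q$. By (5.3), $\rho_\zeta\le|Q(\zeta)|/|\zeta|\le|\zeta|/2$, so (5.5) follows from (5.4).

If $|\zeta|>FL^4$, write $\zeta=(\xi,\xi')$ and choose $j\in\{1,2\}$ with $\xi_j^2+\xi_j'^2\ge|\zeta|^2/2$. In the variables $(X,X')$, take

$$p_\zeta=\prod_{l=-f_c}^{f_c}(X_j-l)\quad\text{if }|\xi_j|\ge|\zeta|/4,\qquad\qquad p_\zeta=\prod_{t\in\mathcal K}(X_j'-tX_j)\quad\text{otherwise}.$$

For large $F$, each affine factor $\ell$ satisfies $|\nabla\ell|\le5|\ell(\zeta)|/|\zeta|$. This gives (5.5).

Let $n=\lceil L\rceil$, and define $\psi_\zeta$ by

$$\hat\psi_\zeta(\theta)=\Bigl(1-\frac{p_\zeta(\zeta+\theta)}{p_\zeta(\zeta)}\Bigr)^n\hat\psi(\theta).$$

The function $\psi_\zeta$ is a differential operator applied to $\psi$, so its support lies in that of $\psi$. Moreover,

$$\hat\psi_\zeta(\sigma-\zeta)=\hat\psi(\sigma-\zeta)\qquad(\sigma\in S).\tag{5.6}$$

By (5.5) and the inequality $(1+y/\nu)^\nu-1\le y(1+y/\nu)^\nu$ for $y\ge0$,

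$$|\hat\psi_\zeta(\theta)|\le\Bigl(\frac{|\theta|}{\rho_\zeta}\Bigr)^n\exp\Bigl(\min\Bigl\{\frac{n|\theta|}{\rho_\zeta},\ 3Fn\log(1+|\theta|)\Bigr\}\Bigr)|\hat\psi(\theta)|.$$

As $F\to\infty$, the minimum is $o\bigl(|\theta|/\log^2(2+|\theta|)\bigr)$, uniformly in $\theta$ and $\zeta$. To see this, use its first entry for $|\theta|\le F^2$ and its second for $|\theta|>F^2$. Thus, by (5.1),

$$\|\psi_\zeta\|_{L^1}\le\|\psi_\zeta\|_{L^\infty}\le C\rho_\zeta^{-n}\int_{\mathbb R^4}|\theta|^ne^{-c\sqrt{|\theta|}}\,d\theta\le\Bigl(\frac{Cn^2}{\rho_\zeta}\Bigr)^n.$$

The points of $\Gamma$ are at mutual distance at least $1$, and $n\ge5$. Consequently

$$\sum_{\zeta\in\Gamma}\|\psi_\zeta\|_{L^1}\le C(FL^4)^4\,(C/L^2)^n\longrightarrow0.$$

Let $\lambda\in\mathcal M(\Omega_{1/2})$ have density

$$\sum_{\zeta\in\Gamma}\psi_\zeta(z-z_*)\,e\bigl(\zeta\cdot(z-z_*)\bigr).$$

By (5.2) and (5.6), $\mathcal G\lambda=\mathcal G\omega$. For large $F$ we have $\|\lambda\|_{TV}<1/2\le\|\omega\|_{TV}$, which proves (b). Since $S=-S$, the real measure $\operatorname{Re}\lambda$ has the same two properties. ∎

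Parts (a) and (b), together with Theorem 7, give the two-sided bounds of the Introduction.

Part (c) is an obstruction to stability for any method. Taking $r=\log^3K$, respectively $r=\log^3(Rf_c)$, violates (4.2) by a factor larger than any power of $N$. Up to logarithms, the threshold for stable recovery is therefore $1/f$ on the line. In the plane it is $\sqrt{R/f_c}$ whenever $K\ge2Rf_c$, that is, the geometric mean of the diffraction length and the largest admissible displacement.

## 6. Conclusion

Pairwise separation of the trajectories is enough for exact and stable dynamical recovery, with no solvable frame and no assumption on ghost particles. The required separation has the order of the diffraction length on the line and is polynomially larger in the plane.

Theorem 7 needs $K$ to exceed a constant depending on $d$. It does not subsume the theorem of [1], which remains the relevant result for a few well-resolved frames. In the plane, we have not determined the threshold for $K\ll Rf_c$, and for $K\gg Rf_c$ our matching lower bound concerns stability only. For $d\ge3$ and $K$ comparable to $f_c$, the critical separation on $\Omega_{1/2}$ lies between $f_c^{-1/2}$ and $f_c^{-1/d}$, up to logarithms, and its exact order is open.

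## References

[1] G. S. Alberti, H. Ammari, F. Romero and T. Wintz. Dynamic spike super-resolution and applications to ultrafast ultrasound imaging. arXiv:1803.03251, 2018.

[2] A. Alpers. A quadratic lower bound for lattice sets not determined by their X-rays. arXiv:2612.15212, 2026.

[3] J.-M. Azaïs, Y. de Castro and F. Gamboa. Spike detection from inaccurate samplings. *Appl. Comput. Harmon. Anal.*, 38:177–195, 2015.

[4] E. J. Candès and C. Fernandez-Granda. Super-resolution from noisy data. *J. Fourier Anal. Appl.*, 19:1229–1254, 2013.

[5] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67:906–956, 2014.

[6] C. Dossal, V. Duval and C. Poon. Sampling the Fourier transform along radial lines. *SIAM J. Numer. Anal.*, 55:2540–2564, 2017.

[7] F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 76:110–125, 1988.

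[8] L. Guth, N. Solomon and H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.*, 29:1844–1863, 2019.

[9] M. Holler, A. Schlüter and B. Wirth. Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space. arXiv:2112.09743, 2021.

[10] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9:29–32, 1934.

[11] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 4:300–322, 1938.

[12] P. Liu and H. Ammari. Dynamic super-resolution in particle tracking problems. arXiv:2204.04092, 2022.

[13] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.
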